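# Doubly Exponential Sample Complexity of Penalized Collaborative Ranking

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ψ-ranker of Dai, Shen, Wang, and Qu minimizes a pairwise ψ-loss plus a ridge penalty over a latent factor model. Its low-noise regret bound, of order $(\gamma/N)\log(N/\gamma)$ for $\gamma$ parameters and $N$ queries, has constants that depend on the norm of the Bayes ranker. We show that this dependence cannot be removed. We study global minimizers with a fixed catalog, two categorical query factors, no continuous covariates, a Bayes ranker of latent dimension two, and tuning between $N^{-2}$ and $N^{-1/2}$. With at most $n$ items and levels, and independent factors without rare levels, exact ranking takes $\exp(2^{\Theta(n)})$ queries in the worst case for every fixed fitted dimension $K\ge2$. Polynomially many queries suffice under a much smaller penalty. For general $K\ge 2$ the lower bound is $\exp(cn^2 2^{cn/K})$, which is also sharp, up to the constant in the exponent, when $K\ge n$. For fixed $K$ and $n\le N^{1/4}$, the worst-case regret lies between constant multiples of $(\log\log N)^{-5}$ and $(\log\log N)^{-1/2}$. With dependent factors, it stays above a constant even for five items and $O(\log^4N)$ levels.

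**Keywords:** Bipartite ranking; Latent factor models; Lower bounds; Overparameterization; ψ-learning; Regularization.

## 1. Introduction

Personalized ranking pools binary feedback across queries and items, usually through a small number of latent factors. Catalogs and query logs grow with the data, so the most useful guarantees are those that hold as the number of parameters increases.

Dai et al. (2020) proposed the ψ-ranker for this task. They showed that a pairwise version of the ψ-loss (Shen et al. 2003) controls four ranking regrets, and obtained the rate $(\gamma/N)\log(N/\gamma)$ under low noise. Their constants involve $J_0$, the squared norm of a Bayes ranker whose scores are separated by a unit margin. One may hope to eliminate $J_0$, since a ranking does not depend on the scale of its scores. Failing that, one may hope to reduce $J_0$ by fitting extra latent dimensions.

In the literature, minimax results for collaborative ranking typically assume bounded scores or a bounded nuclear norm (Oh, Thekumparampil, and Xu 2015; Park et al. 2015), so the question does not arise. In geometry, doubly exponential coordinates are known to be necessary for order types (Goodman, Pollack, and Sturmfels 1989), dot product graphs (Kang and Müller 2012), and Euclidean preferences (Peters 2017). Hoffmann and Merckx (2018) prove a related universality theorem for planar projection orders. These works are the closest precedents, and the idea of repeated squaring comes from them. They concern exact realization in the original dimension, rather than extra dimensions or the risk of an estimator. Bangachev et al. (2026) show that a dimension of order $(\text{optimal margin})^{-2}$, up to a logarithm, nearly attains the optimal retrieval margin. That guarantee gives no reduction when the optimal margin is exponentially small.

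In this article, we show that both hopes fail. We construct rankings of latent dimension two whose realizations in dimension $K$ all have score ranges differing by a factor $\exp(cn^2 2^{cn/K})$. This alone does not imply a ranking error, because a small-norm estimator could order the items correctly with tiny gaps. We prove that a ψ-minimizer cannot do so. The outcome is a sharp sample complexity for exact ranking, a uniform rate between two powers of $\log\log N$ for independent query factors, and the failure of uniform consistency for dependent factors.

Section 2 describes the setting and our tools. Section 3 bounds the range of a correct ranker. Section 4 gives the statistical results, and Section 5 discusses their limits. Proofs are in the Appendix.

## 2. Method

### 2.1. The ψ-Ranker

We observe $N$ independent copies of $(Q,Y_1,\dots,Y_T)$, where $Q=(Q_1,Q_2)$ has factors with $n_1$ and $n_2$ levels. Given $Q=q$, the responses are independent Bernoulli variables with means $\eta(q,t)$. Thus the catalog is fixed and the means depend on the item, as the item factors of Dai et al. (2020) require.

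Let $\mathcal F_K$ be their model (9) with two factors and no covariates:
$$f(q,t)=b_t'(a^1_{q_1}+a^2_{q_2}),\qquad a^g_j,\ b_t\in\mathbb R^K .$$
We identify $f$ with its parameters and write $J(f)=\|a\|^2+\|b\|^2$. With $\psi(z)=\min\{1,(1-z)_+\}$, a ψ-ranker $\hat f$ is any global minimizer over $\mathcal F_K$ of $L_\psi(f)+\lambda J(f)$, where $\lambda>0$ and
$$L_\psi(f)=\frac1{NT^2}\sum_{i=1}^N\sum_{t,t'}I(Y_{it}>Y_{it'})\,\psi\big(f(Q^{(i)},t)-f(Q^{(i)},t')\big).$$
A margin $\theta\neq1$ amounts to replacing $\lambda$ by $\theta\lambda$. Replacing $\psi(z)$ by $I(z\le0)$ defines $L_{\rm pair}$, whose regret is denoted by $\mathrm{Reg}$.

We call any choice of $\lambda\in[N^{-2},N^{-1/2}]$, possibly data-driven, *standard*. This includes the low-noise choice $(\gamma/N)\log(N/\gamma)$ of Dai et al. (2020) when $\gamma=K(T+n_1+n_2)\le N^{1/3}$ and $N$ is large.

A function $f$ is *correct at $q$* if $f(q,\cdot)$ has no ties and orders the items as $\eta(q,\cdot)$ does. Let $\mathcal P_n$ contain the distributions such that:

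- $n_1,n_2,T\le n$ and $\eta\in[1/4,3/4]$;
- $|\eta(q,t)-\eta(q,t')|\ge1/(2T)$ for all $q$ and $t\ne t'$;
- some $f^\circ\in\mathcal F_2$ is correct at every $q$.

Let $\mathcal P_n^{\rm ind}$ be the subclass in which $Q_1$ and $Q_2$ are independent and every level has probability at least $1/(10n)$.

Every member of $\mathcal P_n$ satisfies Assumptions A and B of Dai et al. (2020), with the fast-rate exponent $\kappa=1$ and $c_1=2T$; see Appendix A.1. A reversed or tied pair costs at least the difference of its two means, so
$$\mathrm{Reg}(f)\ge P(f\text{ is not correct at }Q)/(2T^3).\tag{1}$$

Define the ranges $\Omega_q=\max_{t,t'}|f(q,t)-f(q,t')|$ and $\Omega=\max_q\Omega_q$. Then $\Omega\le2\|a\|\|b\|\le J(f)$. Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences.

### 2.2. Planar Designs

A *design* consists of finite sets $\mathcal U,\mathcal V\subset\mathbb R^2$, both containing $0$, and a family $\mathcal L$ of two-element subsets of $\mathcal U$, called *links*. The first factor takes values in $\mathcal U$, the second takes values in $\mathcal L$, and the items are the points of $\mathcal V$.

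Give item $v$ the score $v'(u-\bar\ell)$ at query $(u,\ell)$, where $\bar\ell$ is the midpoint of $\ell$. This score belongs to $\mathcal F_2$. A small generic perturbation of its parameters removes all ties and preserves all strict comparisons. Call the result $f^\circ$, and let $\eta(q,\cdot)$ take $T$ equally spaced values from $1/4$ to $3/4$ in the order of $f^\circ(q,\cdot)$.

For any $f\in\mathcal F_K$, put
$$U(u,v)=(a^1_u-a^1_0)'(b_v-b_0).$$
This matrix has rank at most $K$, vanishes when $u=0$ or $v=0$, and satisfies $|U|\le2\Omega$. A link $\ell=\{u,\tilde u\}$ is *sound* if $f$ is correct at $(u,\ell)$ and $(\tilde u,\ell)$.

**Lemma 1 (Comparison rules).** If $\{u,\tilde u\}$ is sound and $(u-\tilde u)'(v-\tilde v)>0$, then
$$U(u,v)-U(u,\tilde v)>U(\tilde u,v)-U(\tilde u,\tilde v).\tag{2}$$
If $\ell=\{0,u\}$ is sound, and $u'v$ has a unique maximizer $v_+$ and a unique minimizer $v_-$ on $\mathcal V$, then
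$$U(u,v_+)-U(u,v_-)=\Omega_{(u,\ell)}+\Omega_{(0,\ell)}.\tag{3}$$

Taking $\tilde u=0$ or $\tilde v=0$ in (2) shows that $U$ inherits strict comparisons of $u'v$ within a row or a column. We call these the *row rule* and the *column rule*.

### 2.3. Doubling and Squaring

Let $e_1,e_2$ be the coordinate vectors, and set $v_1=(2,3)$, $v_2=(-1,4)$, $v_3=(2,8)$, and $v_4=(1,9)$.

**Lemma 2 (Doubling).** Let $\alpha,\beta>0$. If $\beta v_1,\dots,\beta v_4$ are items and the three links among $0,\alpha e_1,\alpha e_2$ are sound, then
$$U(\alpha e_2,\beta v_4)>2U(\alpha e_1,\beta v_4)>0.$$

**Lemma 3 (Squaring).** Let $M$ be a $5K\times5K$ matrix of rank at most $K$. If $|M_{ij}|\le1$ for $i<j$ and $|M_{ii}|\ge\Gamma\ge6K$ for all $i$, then $\max_{i,j}|M_{ij}|\ge\Gamma^2$.

Lemma 3 is the determinant argument used to bound the eluder dimension of linear models (Russo and Van Roy 2013). Here it replaces the planar multiplication constructions of the geometric literature, which depend on the dimension being exactly two.

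## 3. Range and Precision

Fix $n\ge45$ and $K\ge2$. Put
$$s=\lfloor n/15\rfloor,\qquad m=\lfloor s/K\rfloor,\qquad \Lambda=s^2\,2^{m}.$$
Let $\tau_0=10^{s^2}$, $\rho_k=12\tau_k$, $\tau_{k+1}=\rho_k^{5K}$, $\epsilon=1/(8\tau_m)$, and $W=10\tau_m$. Our design has three parts, and every nonzero point of $\mathcal U$ is linked to $0$.

1. **Doubling part.** For $0\le x<s$, include the levels $10^xe_1$ and $10^xe_2$. Link $10^xe_2$ to $10^xe_1$ and to $10^{x+1}e_1$, reading $x+1$ modulo $s$. For $\beta=10^{sy}$ with $0\le y<s$, include the items $\beta v_1,\dots,\beta v_4$ and $w_\beta=\beta(0.98\cdot10^s,\,9.5)$.
2. **Squaring part.** For $0\le k<m$ and $1\le i\le5K$, include the level $u_{ki}=(1,\rho_k^i)$, linked to $e_1$, and the item $v_{ki}=(0,\rho_k^{1-i}/4)$. For $\tau\in\{1,\tau_0,\dots,\tau_m\}$, include the items $\tau v_4$, $(\tau/2,-\epsilon)$, and $(2\tau,\epsilon)$.
3. **A nearly flat query.** Include the level $u_0=(0,1/(10W))$, linked to $e_1$, and the items $v_+=(1/2,W)$ and $v_-=(1/4,-W)$. Write $q^0=(0,\{0,u_0\})$.

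There are at most $7s+2$ first-factor levels, $14s+2$ links, and $11.5s+9$ items. Each count is at most $n$.

**Theorem 1.** In this design, every $f\in\mathcal F_K$ that is correct at all queries satisfies $\Omega>2^{\Lambda-1}\Omega_{q^0}$.

Hence every correct ranker with unit gaps has $J(f)>2^{\Lambda-1}$. A correct ranker with integer parameters bounded by $2^B$ has $\Omega_{q^0}\ge1$ and $\Omega\le4K4^B$, so it needs $B\ge\{\Lambda-\log_2(8K)\}/2$. The next lemma gives matching upper bounds at both ends of the range of $K$.

**Lemma 4 (Norm bounds).** Let $g\in\mathcal F_2$ have no ties, with $n_1,n_2,T\le n$. Its orders are realized with all gaps at least one by some $f\in\mathcal F_2$ with $J(f)\le2^{2^{Cn}}$, and by some $f\in\mathcal F_n$ with $J(f)\le2^{Cn^2}$.

## 4. Theory

The function $\psi$ has a concave kink at zero. A query with nearly equal scores can therefore be improved by moving one latent vector in one of two opposite directions. This turns a bound on ranges into a statement about the estimator.

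**Lemma 5 (No flat queries).** Let $P\in\mathcal P_n$. Suppose $q=(q_1,q_2)$ satisfies $P(Q_2=q_2)\ge1/n$ and $P(Q_1=q_1\mid Q_2=q_2)\ge9/10$. With probability at least $1-n^2e^{-N/(200n^2)}$, simultaneously for all $K$ and $\lambda>0$, every ψ-ranker satisfies
$$\Omega\le3200\,n^6\max(1,\lambda^{-1})\,\Omega_q .$$

**Theorem 2.** Let $n$ exceed an absolute constant, and let $K\ge2$.

(a) There is $P\in\mathcal P_n^{\rm ind}$ such that, for every $N$, with probability at least $1-n^2e^{-N/(200n^2)}$, every ψ-ranker with $\lambda\ge2^{-\Lambda/2}$ has $\mathrm{Reg}(\hat f)\ge1/(200n^5)$.

(b) For every $P\in\mathcal P_n^{\rm ind}$, with probability at least $1-n^4e^{-cN/n^6}$, every ψ-ranker with $\lambda\le2^{-2^{Cn}}$ has zero regret. If $K\ge n$, then $\lambda\le2^{-Cn^2}$ suffices.

Under standard tuning, exact ranking thus fails with high probability throughout $n^3\le N\le2^{\Lambda/4}$. The sample size beyond which it succeeds uniformly over $\mathcal P_n^{\rm ind}$ is $\exp(2^{\Theta(n)})$ for fixed $K$, and $\exp(\Theta(n^2))$ for $K\ge n$. With the smaller penalty in (b), $n^7$ queries suffice. The cost is therefore due to the penalty.

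The error in Theorem 2(a) shrinks with $n$. The next result shows that this is unavoidable for independent factors, although the convergence is extremely slow.

**Theorem 3.** Fix $K\ge2$, use standard tuning, and let $n=\lfloor N^{1/4}\rfloor$. There is $c_K>0$ such that, for all large $N$,
$$\frac{c_K}{(\log\log N)^{5}}\le\sup_{P\in\mathcal P_n^{\rm ind}}E\,\mathrm{Reg}(\hat f)\le\frac{C}{(\log\log N)^{1/2}}.$$

When the factors are dependent, as destination and season would be in hotel searches, even this convergence can fail.

**Theorem 4.** For every large $N$ there is $P\in\mathcal P_n$, with $T=5$ and $n\le C\log^4N$, for which the following holds with probability at least $1-e^{-\sqrt N}$. For all $K$ and all $\lambda\ge N^{-2}$, every ψ-ranker has $\mathrm{Reg}(\hat f)\ge10^{-6}$.

In Theorem 4 the constants in the noise condition are absolute, and $\gamma=O(\log^4N)$ for fixed $K$. A bound free of $J_0$ would predict regret $O(N^{-1}\log^5N)$.

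**Corollary 1.** Suppose ties in $\hat f$ are broken uniformly at random. For each of the four losses in Dai et al. (2020), Theorem 2(a) holds with the lower bound $cn^{-6}$, and Theorem 4 holds with the lower bound $c$.

## 5. Discussion

These results do not contradict Theorem 1 of Dai et al. (2020), whose constants may depend on $J_0$. They show that control of $J_0$ is a substantive assumption. It does not follow from low noise and low latent dimension, and extra dimensions cannot replace it.

The examples are worst cases, and the statistical results concern global minimizers. We have not closed the gap between the exponents $1/2$ and $5$ in Theorem 3. We also have no matching upper bound in Theorem 2 for $1\ll K\ll n$. Finally, the constructions rely on the additive structure of two query factors and do not address a single factor.

## Appendix: Technical Proofs

### A.1. The Variance Condition

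Assumption A is vacuous without covariates. Let $f^*$ be $f^\circ$ rescaled to have gaps at least one. It minimizes the ψ-risk, because $L_\psi\ge L_{\rm pair}$ with equality at $f^*$.

Suppose $\eta(q,t)>\eta(q,t')$, and put $z=f(q,t)-f(q,t')$. This pair contributes
$$I(Y_t>Y_{t'})\psi(z)-I(Y_{t'}>Y_t)\{1-\psi(-z)\}$$
to the unnormalized excess loss. Since $0\le1-\psi(-z)\le\psi(z)$, the contribution has absolute value at most $\psi(z)$ and conditional mean at least $\psi(z)/(2T)$. The normalized excess loss $X$ of one query satisfies $|X|\le1$. Hence $\mathrm{var}(X)\le E|X|\le2T\,EX$. ∎

### A.2. Proofs of Lemmas 1–3

*Lemma 1.* At $(u,\ell)$ and $(\tilde u,\ell)$, the unperturbed scores are $\pm(u-\tilde u)'v/2$. Soundness gives
$$(a^1_u+a^2_\ell)'(b_v-b_{\tilde v})>0>(a^1_{\tilde u}+a^2_\ell)'(b_v-b_{\tilde v}).$$
Subtraction proves (2). For $\tilde u=0$ and $(v,\tilde v)=(v_+,v_-)$, the two expressions equal $\Omega_{(u,\ell)}$ and $-\Omega_{(0,\ell)}$. This proves (3). ∎

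*Lemma 2.* Write $F_j=U(\alpha e_1,\beta v_j)$ and $H_j=U(\alpha e_2,\beta v_j)$. The row and column rules give
$$H_4>H_3,\qquad F_3>F_4>0>F_2,\qquad H_2>H_1>F_1>F_4.$$
Since $(e_2-e_1)'(v_3-v_2)=1$, (2) gives $H_3>F_3+H_2-F_2$. Therefore $H_4>2F_4$. ∎

*Lemma 3.* Let $r$ be the rank and $B=\max|M_{ij}|$. Choose $r$ columns spanning maximal volume. By Cramér's rule, every column is a combination of these with coefficients in $[-1,1]$. Thus $M_{ij}=x_i'y_j$ with $x_i,y_j\in\mathbb R^r$, $\|x_i\|^2\le rB^2$, and $\|y_j\|^2\le r$.

For $0\le i\le5K$, put $V_i=B^{-2}I+\sum_{j>i}y_jy_j'$. For $i\ge1$ we have $x_i'V_ix_i\le r+5K\le\Gamma$. The Cauchy–Schwarz inequality and $|x_i'y_i|\ge\Gamma$ then give $y_i'V_i^{-1}y_i\ge\Gamma$. Hence $\det V_{i-1}\ge\Gamma\det V_i$. Multiplying these inequalities and bounding the determinant by the trace,
$$\Gamma^{5K}\le\det(B^2V_0)\le(1+5KB^2)^r\le(\Gamma B^2)^K .$$
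So $B\ge\Gamma^2$. ∎

### A.3. Proof of Theorem 1

All links are sound. Write $g(\tau)=U(e_1,\tau v_4)>0$ whenever $\tau v_4$ is an item with $\tau>0$.

*Step 1: doubling.* Fix $\beta=10^{sy}$. For $x\le s-2$, the column rule gives $U(10^{x+1}e_1,\beta v_4)>U(10^xe_2,\beta v_4)$. Alternating this with Lemma 2 yields $U(10^{s-1}e_2,\beta v_4)>2^sg(\beta)$. The row, column, and row rules, in that order, give
$$U(10^{s-1}e_2,\beta v_4)<U(10^{s-1}e_2,w_\beta)<U(e_1,w_\beta)<g(10^s\beta).$$
Applying this for $y=0,\dots,s-1$ shows that $g(\tau_0)>2^{s^2}g(1)$.

*Step 2: a common scale.* Let $u=u_{ki}$ and $\tau\in\{1,\tau_0,\dots,\tau_m\}$. Since $0<\epsilon\rho_k^i\le1/8$,
$$\tau/4<u'(\tau/2,-\epsilon)<\tau/2,\qquad 2\tau<u'(2\tau,\epsilon)<3\tau .$$
The same three rules show that, for any item $v$,
$$u'v\le\tau/4\ \Longrightarrow\ U(u,v)<U\big(u,(\tau/2,-\epsilon)\big)<U\big(e_1,(\tau/2,-\epsilon)\big)<g(\tau),$$
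$$u'v\ge3\tau\ \Longrightarrow\ U(u,v)>U\big(u,(2\tau,\epsilon)\big)>U\big(e_1,(2\tau,\epsilon)\big)>g(\tau).$$

*Step 3: squaring.* Put $\Gamma_k=g(\tau_k)/g(1)$. For $k<m$, the number $u_{ki}'v_{kj}=\rho_k^{i-j+1}/4$ is positive and at most $\tau_{k+1}/4$. It is at most $1/4$ when $i<j$, and equals $3\tau_k$ when $i=j$.

Consider $M_{ij}=U(u_{ki},v_{kj})/g(1)$, a matrix of rank at most $K$. By the row rule and Step 2, its entries lie in $(0,\Gamma_{k+1})$, are below one for $i<j$, and exceed $\Gamma_k$ on the diagonal. If $m\ge1$, then $K\le s$ and $\Gamma_k\ge\Gamma_0>2^{s^2}\ge6K$. Lemma 3 therefore gives $\Gamma_{k+1}>\Gamma_k^2$. For every $m\ge0$ we conclude that $\Gamma_m>2^\Lambda$.

*Step 4: the flat query.* The items $v_\pm$ are the unique extremes of $u_0'v$. Also $u_0'(v_+-v_-)=1/5<1/4=e_1'(v_+-v_-)$. By (3), (2), and the row rule,
$$\Omega_{q^0}\le U(u_0,v_+)-U(u_0,v_-)<U(e_1,v_+)-U(e_1,v_-)<g(1).$$
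Since $g(\tau_m)\le2\Omega$, the theorem follows. ∎

### A.4. Proof of Lemma 4

We use the following consequence of Basu, Pollack, and Roy (1996), as does Peters (2017). A feasible system of $r$ strict quadratic inequalities in $k$ variables, with coefficients in $\{0,\pm1\}$, has a rational solution of bit size at most $r2^{Ck}$.

The orders of $g$ form such a system, with $k\le6n$ and $r\le n^4$. The system is homogeneous, so clearing denominators gives an integer solution. Its gaps are at least one, which proves the first claim.

For the second claim, take the $b_t$ to be coordinate vectors of $\mathbb R^n$. The unit-gap conditions form a feasible linear system in at most $2n^2$ variables. Each inequality has four nonzero coefficients, all $\pm1$, and right side one. A minimal face of this polyhedron contains a point whose nonzero coordinates come from solving a nonsingular square subsystem. Cramér's rule and Hadamard's inequality bound these coordinates by $5^{n^2}$. ∎

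### A.5. Proof of Lemma 5

For each unordered pair of distinct items, set
$$A_{tt'}=\frac1N\sum_iI(Y_{it}\ne Y_{it'})\big\{I(Q^{(i)}=q)-I(Q^{(i)}_2=q_2,\ Q^{(i)}\ne q)\big\}.$$
Two responses disagree with conditional probability at least $3/8$. Thus $EA_{tt'}\ge(0.9\cdot3/8-0.1)/n>1/(5n)$. By Hoeffding's inequality and a union bound, all $A_{tt'}$ are at least $1/(10n)$ with the stated probability. We work on this event and may assume $\Omega>0$.

Let $\Delta=\max\|b_t-b_{t'}\|$, and let $w$ be the unit vector along a maximizing difference. For $x\in(0,1]$, move $a^2_{q_2}$ by $\pm xw/\Delta$ and average the objective over the two signs. At queries with second factor $q_2$, the score difference of a pair moves by $\pm x_{tt'}$. Here $0\le x_{tt'}\le x$, with equality for the maximizing pair.

The function $\psi$ is nonincreasing and 1-Lipschitz, and $\{\psi(z)+\psi(-z)\}/2=1-z/2$ on $[0,1]$. So a loss term at $q$ changes on average by at most $-x_{tt'}/2+2\Omega_q$. A term at any other affected query changes by at most $x_{tt'}/2$. The penalty changes by $\lambda x^2/\Delta^2$. There are at most $T^2/2$ pairs, so optimality gives
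$$0\le-\frac1{2T^2}\sum_{t<t'}A_{tt'}x_{tt'}+\Omega_q+\frac{\lambda x^2}{\Delta^2}\le-\frac{x}{20n^3}+\Omega_q+\frac{\lambda x^2}{\Delta^2}.\tag{4}$$

Setting $a=0$ raises the loss by at most $\Omega$, so $\lambda\|a\|^2\le\Omega$. Also $\Omega^2\le2\|a\|^2\Delta^2$. Together these give $\lambda/\Delta^2\le2/\Omega$. Taking $x=\min(1,\Omega)/(80n^3)$ in (4) yields
$$\Omega_q\ge\min(1,\Omega)/(3200n^6).$$
Finally, comparison with $a=b=0$ gives $\Omega\le J(\hat f)\le1/\lambda$. ∎

### A.6. Proof of Theorem 2

(a) Use the design of Section 3, with $Q_2$ uniform. Independently, let $Q_1$ equal $0$ with probability $9/10$ and be uniform on $\mathcal U$ otherwise. This distribution lies in $\mathcal P_n^{\rm ind}$, and Lemma 5 applies to $q^0$. On its event,
$$\Omega\le3200n^62^{\Lambda/2}\Omega_{q^0}\le2^{\Lambda-1}\Omega_{q^0}$$
for large $n$. By Theorem 1, $\hat f$ is not correct at some query. Every query has probability at least $1/(100n^2)$, so (1) gives the claim.

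(b) For each $q$ and each pair with $\eta(q,t)>\eta(q,t')$, the average $N^{-1}\sum_iI(Q^{(i)}=q)(Y_{it}-Y_{it'})$ has mean at least $1/(200n^3)$. By Hoeffding's inequality, all these averages are at least $1/(400n^3)$ with the stated probability.

Let $f^*$ be the unit-gap ranker of Lemma 4, padded with zeros if necessary. On this event, any $f$ that is not correct everywhere satisfies
$$L_\psi(f)\ge L_{\rm pair}(f)\ge L_{\rm pair}(f^*)+\frac1{400n^5}=L_\psi(f^*)+\frac1{400n^5}.$$
The conditions on $\lambda$ ensure that $\lambda J(f^*)<1/(400n^5)$. Such an $f$ is therefore not a minimizer. ∎

### A.7. Proof of Theorem 3

*Lower bound.* Apply Theorem 2(a) with $n'=\lceil CK\log\log N\rceil$. For a suitable $C$, we have $2^{-\Lambda/2}\le N^{-2}$. The exceptional probability tends to zero, and $\mathcal P_{n'}^{\rm ind}\subset\mathcal P_n^{\rm ind}$ for large $N$.

*Upper bound.* For fixed $t,t'$, the functions $q\mapsto f(q,t)-f(q,t')$ lie in a vector space of dimension at most $2n$. The usual VC bound, averaged over pairs, gives $E\sup_f|L_{\rm pair}(f)-EL_{\rm pair}(f)|\le C\sqrt{n/N}$. For every fixed $f\in\mathcal F_K$ we have $L_{\rm pair}(\hat f)\le L_\psi(f)+N^{-1/2}J(f)$. Hence
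$$E\,\mathrm{Reg}(\hat f)\le C\sqrt{n/N}+\{EL_\psi(f)-EL_{\rm pair}(f^\circ)\}+N^{-1/2}J(f).\tag{5}$$

We construct $f$ by merging levels and items. For fixed functions $h_0$ and $h$, the sets $\{\omega:h_0(\omega)+x'h(\omega)>0\}$, $x\in\mathbb R^2$, have VC dimension at most two. By Haussler (1995), under any probability measure, any subfamily has a $\delta$-net of at most $C\delta^{-2}$ of its own members. Distance here is the measure of the symmetric difference. We use this fact three times, with $t,t'$ uniform.

First apply it to the sets $\{(q_2,t,t'):f^\circ((j,q_2),t)>f^\circ((j,q_2),t')\}$, indexed by $j$, under the law of $Q_2$. This gives a map $\pi_1$ from first-factor levels to their representatives. Next do the same for the second factor under the law of $\pi_1Q_1$, obtaining $\pi_2$. Write $\pi=(\pi_1,\pi_2)$. By independence, $f^\circ(Q,\cdot)$ and $f^\circ(\pi Q,\cdot)$ disagree on at most $2\delta T^2$ pairs in expectation.

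Finally apply it to the sets $\{(q,t'):f^\circ(q,t)>f^\circ(q,t')\}$, indexed by $t$, under the law of $\pi Q$. This gives a map $\sigma$ from items to representatives. Let $r_t$ be the rank of $t$ under $f^\circ(\pi Q,\cdot)$, and put $d_t=|r_t-r_{\sigma t}|$. For each query the sets are nested, so $Ed_t\le\delta T$.

If $\sigma$ merges or reverses a pair, then $|r_t-r_{t'}|\le2\max(d_t,d_{t'})$. Charging the pair to the endpoint with larger displacement bounds the number of such pairs by $4\sum_td_t$. This has expectation at most $4\delta T^2$.

By Lemma 4, the orders of $f^\circ$ on the representatives have a unit-gap realization $\tilde f\in\mathcal F_2$ with $J(\tilde f)\le2^{2^{C\delta^{-2}}}$. Set $f(q,t)=\tilde f(\pi q,\sigma t)$, so that $J(f)\le nJ(\tilde f)$. Outside the pairs counted above, the ψ-loss of $f$ equals the zero-one loss of $f^\circ$. The middle term of (5) is thus at most $6\delta$.

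Choose $\delta=C(\log\log N)^{-1/2}$, with $C$ large enough that $J(\tilde f)\le N^{1/8}$. The other two terms of (5) are then $O(N^{-1/8})$. ∎

### A.8. Proof of Theorem 4

We need a doubling chain that survives a constant fraction of errors. We join levels at all dyadic distances, an idea from the study of depth-robust graphs (Erdős, Graham, and Szemerédi 1975; Valiant 1977).

Let $D=2^d$, and draw $X<X'$ from $\{0,\dots,D-1\}$ as follows. Choose $j$ uniformly in $\{1,\dots,d\}$. The first $j-1$ binary digits of $X$ and $X'$ are common and uniform. Their $j$th digits are $0$ and $1$, respectively. The remaining digits are independent and uniform.

*Claim.* If a real function $\phi$ takes at most $\sqrt D$ values, then $P\{\phi(X')\le\phi(X)\}\ge1/50$.

To prove it, let $V$ be uniform with digits $V_1,\dots,V_d$. With entropy measured in bits,
$$\sum_jH\big(V_j\mid V_1,\dots,V_{j-1},\phi(V)\big)=H\big(V\mid\phi(V)\big)\ge d/2 .$$
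Given $j$ and the common prefix, let $p_0,p_1$ be the laws of $\phi(X),\phi(X')$, and put $\omega=\sum_z\min\{p_0(z),p_1(z)\}$. The least error probability in guessing $V_j$ from $\phi(V)$ is $\omega/2$. Fano's and Jensen's inequalities give $h_2(E\omega/2)\ge1/2$, where $h_2$ is the binary entropy. Since $h_2(0.1)<1/2$, we have $E\omega\ge1/5$. By conditional independence, the conditional probability that $\phi(X')\le\phi(X)$ is at least $\omega^2/2$. Jensen's inequality proves the claim.

*The design.* Let $D$ be the least power of two with $D\ge9(\log_2N)^2$, and put $n=D^2$. The items are $0,v_1,\dots,v_4$. The first-factor levels are $0$, $10^xe_1$, and $10^xe_2$ for $0\le x<D$. Each $x$ has three links, those among $0,10^xe_1,10^xe_2$. Each pair $x<x'$ has the link $\{10^xe_2,10^{x'}e_1\}$. For large $N$, both factors have at most $n$ levels.

Draw $(X,X')$, and choose $Q_2$ uniformly from the seven links belonging to $X$, to $X'$, and to the pair. Let $Q_1$ be one of the two endpoints of $Q_2$, with probabilities $9/10$ and $1/10$, favoring $0$ whenever it is an endpoint.

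A randomly chosen member of $\{X,X'\}$ is uniform, so the link $\{0,10^xe_2\}$ has probability $2/(7D)\ge1/n$. Lemma 5 thus holds at all the queries $(0,\{0,10^xe_2\})$, except with probability $Dn^2e^{-N/(200n^2)}\le e^{-\sqrt N}$.

*The error.* If the three links of $x$ are sound, put $h_x=U(10^xe_2,v_4)>0$. By (3) and Lemma 5,
$$\Omega/(3200n^6N^2)\le h_x\le2\Omega .$$
Set $\phi(x)=\lfloor\log_2h_x\rfloor$ for these $x$, and $\phi(x)=0$ otherwise. For large $N$, this function takes at most $\log_2(6400n^6N^2)+3\le\sqrt D$ values.

If all seven links are sound, Lemma 2 and the column rule give
$$h_{X'}>2U(10^{X'}e_1,v_4)>2h_X,$$
so $\phi(X')>\phi(X)$. By the claim, one of the seven links is unsound with probability at least $1/50$. Hence $\hat f$ is not correct at $Q$ with probability at least $1/3500$. By (1), its regret is at least $1/875000$. ∎

### A.9. Proof of Corollary 1

Fix a query and a strict order. Suppose the items in positions $k$ and $k+1$ are reversed, and their means differ by $\xi\ge1/(2T)$. Exchanging them lowers the conditional risks by the following amounts:

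- $\xi/T^2$ for the pairwise and sum losses;
- $\xi\{1/\log_2(k+1)-1/\log_2(k+2)\}/T$ for the discounted cumulative error;
- $\xi(1+S)/\{Tk(k+1)\}$ for the mean average error, where $S$ is the sum of the means in earlier positions.

Each amount is at least $c/T^4$. Sorting by adjacent exchanges shows that every wrong order has conditional regret at least $c/T^4$. If $\hat f$ is not correct at a query, random tie-breaking produces a wrong order with probability at least $1/2$. The probabilities of incorrect queries obtained in A.6 and A.8 complete the proof. ∎

## References

Bangachev, K., Bresler, G., Kogan, J., and Polyanskiy, Y. (2026), "Is Dimensionality a Barrier for Retrieval Models?" arXiv:2605.23556.

Basu, S., Pollack, R., and Roy, M.-F. (1996), "On the Combinatorial and Algebraic Complexity of Quantifier Elimination," *Journal of the ACM*, 43, 1002–1045.

Dai, B., Shen, X., Wang, J., and Qu, A. (2020), "Scalable Collaborative Ranking for Personalized Prediction," *Journal of the American Statistical Association*, DOI: 10.1080/01621459.2019.1691562.

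Erdős, P., Graham, R. L., and Szemerédi, E. (1975), "On Sparse Graphs With Dense Long Paths," *Computers and Mathematics With Applications*, 1, 365–369.

Goodman, J. E., Pollack, R., and Sturmfels, B. (1989), "Coordinate Representation of Order Types Requires Exponential Storage," in *ACM Symposium on Theory of Computing*.

Haussler, D. (1995), "Sphere Packing Numbers for Subsets of the Boolean n-Cube With Bounded Vapnik–Chervonenkis Dimension," *Journal of Combinatorial Theory, Series A*, 69, 217–232.

Hoffmann, U., and Merckx, K. (2018), "A Universality Theorem for Allowable Sequences With Applications," arXiv:1801.05992.

Kang, R. J., and Müller, T. (2012), "Sphere and Dot Product Representations of Graphs," *Discrete & Computational Geometry*, 47, 548–568.

Oh, S., Thekumparampil, K. K., and Xu, J. (2015), "Collaboratively Learning Preferences From Ordinal Data," arXiv:1506.07947.

Park, D., Neeman, J., Zhang, J., Sanghavi, S., and Dhillon, I. S. (2015), "Preference Completion: Large-Scale Collaborative Ranking From Pairwise Comparisons," arXiv:1507.04457.

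Peters, D. (2017), "Recognising Multidimensional Euclidean Preferences," in *AAAI Conference on Artificial Intelligence*; arXiv:1602.08109.

Russo, D., and Van Roy, B. (2013), "Eluder Dimension and the Sample Complexity of Optimistic Exploration," in *Advances in Neural Information Processing Systems*.

Shen, X., Tseng, G. C., Zhang, X., and Wong, W. H. (2003), "On ψ-Learning," *Journal of the American Statistical Association*, 98, 724–734.

Valiant, L. G. (1977), "Graph-Theoretic Arguments in Low-Level Complexity," in *Mathematical Foundations of Computer Science*.
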